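# Certifying Deep Stochastic Mechanics with Echo Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep Stochastic Mechanics (DSM) learns a diffusion whose marginals should follow a Schrödinger density, and checks the governing equations only along the trajectories of that diffusion. We ask whether such a solver can certify its own accuracy at polynomial cost. Residuals along forward trajectories do not suffice: for the harmonic oscillator they can be exponentially small while the samples display interference with a wave packet that does not exist. The answer becomes positive once each trajectory is also run back to time zero. We define a bounded score for this round trip and prove that its mean controls the error of the density and of the wave function. The constant is polynomial in the energy, the horizon and the size of the learned fields. It contains no Lipschitz constant of the drift and no mixing time, and the wave function may have nodes. The bound is sharp up to an absolute factor, including its dependence on the diffusion constant.

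## 1 Introduction

A simulation of quantum dynamics is most useful when no reference solution is available. Its accuracy must then be established from the simulation alone.

Orlova, Ustimenko, Jiang, Lu and Willett [1] introduced DSM, a solver that needs neither a grid nor a Markov chain run to equilibrium. Neural networks supply the drift of Nelson's diffusion [2], and the resulting trajectories supply the points at which the networks are tested. The model therefore decides where its own errors are measured. We ask: *can the trajectories of a learned Nelson diffusion prove, at polynomial cost, that the diffusion is right?*

The obstacle is what pilot-wave theory calls an empty wave. A network can create a packet in a region that no particle visits. The packet can then travel, obeying the Schrödinger equation exactly, until it interferes with the real one. The particles never meet a large residual. If they are run backward, however, some of them follow the false packet to the place where it was created. We show that this observation leads to a test that detects every kind of error.

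### 1.1 Problem Formulation

We set $\hbar$ and the mass to one. Let $V$ be real, measurable and locally bounded on $\mathbb R^d\times[0,T]$. Let $\psi\in C([0,T];L^2)\cap L^2(0,T;H^1_{\rm loc})$ solve
$$i\partial_t\psi=\mathcal H\psi,\qquad \mathcal H=-\tfrac12\Delta+V,\qquad \|\psi_t\|=1,\tag{1}$$
in the sense of distributions, and write $\rho=|\psi|^2$.

A *trial* consists of:

- a probability density $p_0>0$;
- smooth vector fields $u,v$ with bounded spatial Jacobians, not necessarily gradients;
- a smooth complex function $n$ with $|n|\le1$.

Given $\nu>0$, the trial defines the diffusion
$$dX_t=(v+\nu u)(X_t,t)\,dt+\sqrt\nu\,dW_t,\qquad X_0\sim p_0.\tag{2}$$
Nelson's choice is $\nu=1$; the free parameter goes back to Davidson [3]. We write $\nu_*=\max(\nu,1/\nu)$.

The fields $u,v$ are the two networks of DSM. The additional output $n$ carries the phase. If $p_t$ is the density of $X_t$, the wave function of the trial is $\chi_t=\sqrt{p_t}\,n_t$. Our goal is to bound
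$$\mathrm{err}(t)=\max\{\|\psi_t-\chi_t\|,\ \mathrm{TV}(\rho_t,p_t)\}$$
without evaluating $\psi_t$ or $p_t$ for $t>0$. The initial error is $\delta_0^2=2-2\operatorname{Re}\langle\chi_0,\psi_0\rangle$, which vanishes when $\chi_0=\psi_0$. Appendix A lists further notation.

## 2 Related Work

The DSM loss $\mathcal L$ is the mean squared error of the initial velocities plus
$$\int_0^T\mathbb E\Big[\big|\partial_tu+\nabla(u\cdot v+\tfrac12\operatorname{div}v)\big|^2+\big|\partial_tv+\nabla(V+\tfrac12|v|^2-\tfrac12|u|^2-\tfrac12\operatorname{div}u)\big|^2\Big](X_t,t)\,dt.$$
Theorem 4.1 of [1] states that $\sup_t\mathbb E|X_t-Y_t|^2\le C_T\mathcal L$, where $Y$ is the exact Nelson process. Its constant contains the factor $\exp(4T\|\nabla v\|_\infty)$. We do not use that theorem. Relative energy estimates for quantum fluids [4] have similar exponential factors. For a related solver based on Bohmian trajectories, Wang [5] proves that zero loss gives the exact solution when there are no nodes.

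For an explicit trial wave function $\phi$, Duhamel's formula bounds the error by $\int\|(i\partial_t-\mathcal H)\phi\|\,dt$; see Lubich [6] and Sinibaldi et al. [7]. In high dimension this is estimated from samples of $|\phi_t|^2$. Such samples come either from a special architecture, such as a normalizing flow [8], or from a Markov chain whose convergence is assumed. For ground states with exactly computable amplitudes, Jiang [9] gives a classical verification procedure based on a Markov chain.

Comparing forward and reverse simulations is an established idea in thermodynamics [10] and approximate inference [11, 12]. From these works we borrow the cancellation of an unknown density between two runs. The likelihood ratio in Lemma B.1 is also known; see [13]. Yang [14] uses the relative entropy of forward and backward paths to derive stochastic mechanics. Scheinker [15] uses round trips to estimate the rollout error of learned simulators, with a guarantee under a bi-Lipschitz assumption. To our knowledge, no earlier work turns a comparison of forward and backward diffusions into an error bound for (1).

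Our counterexample builds on the known blindness of score-based losses to isolated components [16]. Zhou [17] gives other examples in which small score errors coexist with poor samples.

## 3 Contributions

- We introduce the *echo loss* $\mathcal E\in[0,1]$ and prove $\mathrm{err}(t)^2\le\delta_0^2+18K\sqrt{\nu_*\mathcal E}$, where $K$ has an a priori polynomial bound (Theorem 4.2).
- We prove that a small Duhamel residual implies a small echo loss (Theorem 4.3). Together these results give a polynomial-time verification procedure with no mixing assumption (Corollary 4.4).
- We show that no polynomial bound holds for the DSM loss, even if finitely many derivatives of the residual are added to it (Theorem 5.1).
- We show that our dependence on $K$, $\nu$ and $\mathcal E$ is optimal (Theorem 5.2).

| Guarantee | Samples used | Constant | Nodes allowed |
|---|---|---|---|
| DSM [1] | forward paths | exponential | no |
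| Bohmian flow [5] | forward paths | zero loss only | no |
| Duhamel [6, 7] | exact samples of the trial density | polynomial | yes |
| **Theorem 4.2** | round trips | polynomial | yes |

## 4 Echo Certificates

### 4.1 Scoring a Round Trip

Having simulated $X$, take a fresh Wiener process $W'$ and solve
$$d\widehat X_s=-(v-\nu u)(\widehat X_s,T-s)\,ds+\sqrt\nu\,dW'_s,\qquad \widehat X_0=X_T.\tag{3}$$
We call $X'_t=\widehat X_{T-t}$ the *echo* of $X$. Define the residual
$$R=i\partial_tn-i\big(u\cdot v+\tfrac12\operatorname{div}v\big)n+\tfrac12(\nabla+u)\cdot(\nabla+u)n-Vn.\tag{4}$$
If $n=e^{iS}$ and $v=\nabla S$, this is the residual of the quantum Hamilton–Jacobi equation:
$$R/n=-\partial_tS-\tfrac12|v|^2+\tfrac12(|u|^2+\operatorname{div}u)-V.\tag{5}$$

For a path $\omega$, with all fields evaluated at $(\omega_t,t)$, put
$$\mathcal W(\omega)=\log p_0(\omega_0)+2\int_0^Tu\circ d\omega-\int_0^T(\operatorname{div}v+2u\cdot v)\,dt,\qquad \mathcal C(\omega)=T\int_0^T|R|^2dt.$$
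The stochastic integral is a Stratonovich integral. The number $\mathcal W(\omega)$ is the log-density at the endpoint that the trial predicts along $\omega$. Since $X$ and $X'$ share their endpoint, their predictions should agree. We define the score and the echo loss by
$$\mathsf s=1-\operatorname{sech}\Big(\frac{\mathcal W(X)-\mathcal W(X')}2\Big)\,e^{-(\mathcal C(X)+\mathcal C(X'))/2},\qquad \mathcal E=\mathbb E\,\mathsf s.\tag{6}$$

> **Algorithm 1 (Echo test).** Repeat the following $B$ times independently: draw $X$ from (2), draw its echo from (3), and record $\mathsf s$. Return the average $\widehat{\mathcal E}$.

### 4.2 Algorithmic Complexity

Each time step requires two divergences and the Laplacian of a scalar. This takes $O(d)$ passes through the networks, as in DSM. Because the score is bounded, its mean can be bounded from a finite sample without assumptions on the tails of the residual.

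**Proposition 4.1.**

(a) With probability at least $1-\beta$, we have $\mathcal E\le2\widehat{\mathcal E}+2B^{-1}\log(1/\beta)$.

(b) Suppose that $u,v,\operatorname{div}u,\operatorname{div}v$ and $R$ are bounded by $M$ and are $M$-Lipschitz in $(x,t)$. Discretize both legs by Euler–Maruyama with step $\tau\le1$, and replace the integrals, in Itô form, by left-point sums. Then the mean score changes by at most $\mathrm{poly}(d,M,T,\nu_*)\sqrt\tau$. The same bound holds in total variation for the law of the samples at grid times.

The proof is in Appendix E.

### 4.3 Theoretical Guarantees

Let $\|\cdot\|_*$ be the norm of $L^2(\mathbb R^d\times[0,T])$. We call a finite number $K\ge1$ *admissible* if
$$K\ge\|(\nabla-u-iv)\psi\|_*+\|\psi\,(\nabla-iv)n\|_*.\tag{7}$$

**Theorem 4.2 (Echo bound).** For every trial, every admissible $K$ and every $t\le T$,
$$|\langle\chi_t,\psi_t\rangle-\langle\chi_0,\psi_0\rangle|\le9K\sqrt{\nu_*\mathcal E},\qquad\text{and hence}\qquad \mathrm{err}(t)^2\le\delta_0^2+18K\sqrt{\nu_*\mathcal E}.$$

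An admissible $K$ can be found without solving (1). Suppose $V\ge0$ does not depend on time, and let $E_0$ be the energy of $\psi_0$. Then $\|\nabla\psi_t\|\le\sqrt{2E_0}$ and $\|x\psi_t\|\le\|x\psi_0\|+t\sqrt{2E_0}$. If $|u+iv|+|(\nabla-iv)n|\le M(1+|x|)$, we may therefore take
$$K=1+\sqrt T\Big(\sqrt{2E_0}+M\big(1+\|x\psi_0\|+T\sqrt{2E_0}\big)\Big).$$

The proof has two parts. Appendix B constructs a path law close to the laws of both $X$ and $X'$. Its marginals $q_t$ have current and osmotic velocities close to $v$ and $u$. Appendix C shows that any such $\sqrt{q_t}\,n_t$ has an almost constant overlap with $\psi_t$. Neither part uses Grönwall's inequality.

The next theorem, proved in Appendix D, shows that trials with small residuals pass the test.

**Theorem 4.3 (Completeness).** Suppose $u=\frac12\nabla\log\mu$ for a smooth $\mu>0$ with $\mu_0=p_0$. Put $h=(\partial_t\mu+\operatorname{div}(\mu v))/\mu$. Then
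$$\mathcal E\le13\,T\int_0^T\!\!\int(|R|^2+h^2)\,\mu\,dx\,dt.$$

In this setting $\phi=\sqrt\mu\,n$ satisfies
$$(i\partial_t-\mathcal H)\phi=\sqrt\mu\,\big(R+\tfrac i2hn\big).\tag{8}$$
We record two cases.

*Nodeless trials.* Given a nonvanishing $\phi$, take $\mu=|\phi|^2$, $u+iv=\nabla\phi/\phi$ and $n=\phi/|\phi|$. Let $r=(i\partial_t-\mathcal H)\phi/\phi$. Then $R=n\operatorname{Re}r$ and $h=2\operatorname{Im}r$, so $\mathcal E\le52\,T\|(i\partial_t-\mathcal H)\phi\|_*^2$.

*Solutions with nodes.* Let $\psi$ be smooth in time with values in the Schwartz class, and let $0<\kappa<1$. With the probability density $\gamma\propto(1+|x|^2)^{-d}$, take
$$\mu=(1-\kappa)\rho+\kappa\gamma,\qquad v=(1-\kappa)\frac{\operatorname{Im}(\bar\psi\nabla\psi)}{\mu},\qquad n=\sqrt{1-\kappa}\,\frac{\psi}{\sqrt\mu}.$$
Then $h=R=0$. Thus $\mathcal E=0$, a finite $K$ is admissible, and $\delta_0^2\le2\kappa$, whatever the zero set of $\psi$.

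**Corollary 4.4 (Verification in polynomial time).** Assume the hypotheses of Proposition 4.1(b), that an admissible $K$ is given, and that $p_0$ can be sampled and evaluated. For $\delta\in(0,1)$, put $\mathcal E_*=\delta^4/(324\nu_*K^2)$. There is a randomized test using $\mathrm{poly}(d,M,T,\nu_*,K,1/\delta,\log(1/\beta))$ operations and field evaluations which, with probability at least $1-\beta$,

- rejects if $\sup_t\mathrm{err}(t)^2>\delta_0^2+\delta^2$;
- accepts if $\mathcal E\le\mathcal E_*/8$.

## 5 Lower Bounds for the Harmonic Oscillator

In this section $d=T=1$. The proofs are in Appendices F and G.

### 5.1 An Empty Wave

**Theorem 5.1.** Let $V=x^2/2$ and let $\psi$ be the evolution of the ground state. Fix $\nu>0$ and an integer $J\ge1$. There are $c,C>0$ such that, for all large $\ell$, there is a smooth nonvanishing $\phi$ with $\phi_0=\psi_0$ whose trial has the following properties.

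1. The velocities have polynomial size: $|\partial_x^j(u+iv+x)|\le C\ell^{2j+2}$ for $0\le j\le J$.
2. The forward residuals are exponentially small: $\sup_t\mathbb E|\partial_x^jr(X_t,t)|^2\le e^{-c\ell^2}$ for $0\le j\le J$. In particular, $\mathcal L\le e^{-c\ell^2}$.
3. The samples are wrong: $\mathrm{TV}(\rho_1,p_1)\ge1/5$. Moreover, $\mathbb E|X_1-Y_1|\ge1/(200\ell)$ under every coupling with the exact process $Y$.

Thus no power of $\mathcal L$ bounds the error with a constant polynomial in the Lipschitz constants of the velocities. The velocities here are exact gradients, so the forms of the equations due to Nelson and Guerra, discussed in [1], give the same loss.

The echo test does detect this example. A value $K=O(\ell^2)$ is admissible, so Theorem 4.2 forces $\mathcal E\ge c\ell^{-4}$.

### 5.2 Sharpness and the Diffusion Constant

**Theorem 5.2.** For every $\nu>0$, $K\ge6$ and $\delta\in(0,1]$, there are a harmonic oscillator and a trial for its ground state such that $K$ is admissible and
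$$\delta_0=0,\qquad K\sqrt{\nu_*\mathcal E}\le2\delta^2,\qquad \mathrm{TV}(\rho_1,p_1)\ge\delta/4.$$

For these trials Theorem 4.2 gives $\mathrm{TV}\le6\delta$. The worst error compatible with given bounds on $K$ and $\mathcal E$ is therefore of order $\min\{1,(\nu_*K^2\mathcal E)^{1/4}\}$. In this sense Nelson's value $\nu=1$ is optimal up to an absolute factor, and the guarantee disappears in the Bohmian limit $\nu\to0$.

## 6 Discussion and Limitations

Our results concern the verification of a given trial. They do not show that training finds a good one, and we report no numerical experiments. The fourth root in the error bound is unavoidable for this loss, so high accuracy requires a very small $\mathcal E$.

Nodes are allowed, but the simple construction in Section 4.3 may give a large $M$ in high dimension. Proposition 4.1(b) and Corollary 4.4 assume bounded fields, whereas Theorem 4.2 does not. Theorem 5.1 rules out forward residual losses, and we make no claim about other conceivable forward tests.

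## 7 Conclusion

Residuals measured along forward trajectories can miss an error of constant size. One return trip per trajectory is enough to remove this defect. The resulting certificate has a polynomial constant, can be estimated with explicit confidence, and is sharp.

## References

1. E. Orlova, A. Ustimenko, R. Jiang, P. Y. Lu, R. Willett. Deep stochastic mechanics. ICML 2024; arXiv:2305.19685.
2. E. Nelson. Derivation of the Schrödinger equation from Newtonian mechanics. Phys. Rev. 150 (1966).
3. M. Davidson. A generalization of the Fényes–Nelson stochastic model of quantum mechanics. Lett. Math. Phys. 3 (1979).
4. J. Giesselmann, C. Lattanzio, A. Tzavaras. Relative energy for the Korteweg theory and related Hamiltonian flows in gas dynamics. Arch. Ration. Mech. Anal. 223 (2017).
5. L. Wang. Quantum dynamics via score matching on Bohmian trajectories. arXiv:2604.25137.
6. C. Lubich. *From Quantum to Classical Molecular Dynamics.* EMS, 2008.
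7. A. Sinibaldi, D. Hendry, F. Vicentini, G. Carleo. Time-dependent neural Galerkin method for quantum dynamics. Phys. Rev. Lett. 136 (2026).
8. S. Lawrence, A. Shelby, Y. Yamauchi. Quantum states from normalizing flows. arXiv:2406.02451.
9. J. Jiang. Local Hamiltonian problem with succinct ground state is MA-complete. PRX Quantum 6 (2025).
10. G. Crooks. Entropy production fluctuation theorem and the nonequilibrium work relation for free energy differences. Phys. Rev. E 60 (1999).
11. R. Grosse, S. Ancha, D. Roy. Measuring the reliability of MCMC inference with bidirectional Monte Carlo. arXiv:1606.02275.
12. J. Domke. An easy to interpret diagnostic for approximate inference: symmetric divergence over simulations. arXiv:2103.01030.
13. F. Vargas, S. Padhy, D. Blessing, N. Nüsken. Transport meets variational inference: controlled Monte Carlo diffusions. ICLR 2024.
14. J. M. Yang. Variational principle for stochastic mechanics based on information measures. arXiv:2102.00392.
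15. A. Scheinker. Round-trip consistency: bidirectional diffusion models can predict their own rollout errors. arXiv:2608.00675.
16. L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. arXiv:2008.10087.
17. Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.
18. C. Léonard. Girsanov theory under a finite entropy condition. arXiv:1101.3958.
19. H. Föllmer. Time reversal on Wiener space. Lecture Notes in Math. 1158, 1986.

## Appendix A. Notation

We write $\langle f,g\rangle=\int\bar fg$, with norm $\|\cdot\|$, and $\mathrm{TV}(p,q)=\frac12\int|p-q|$. The dot product of complex vectors is bilinear. We put $D=\nabla-u$.

The laws of $X$ and $X'$ are $\mathbf P$ and $\mathbf P'$. Their conditional laws given the endpoint $\omega_T=x$ are $\mathbf P_x$ and $\mathbf P'_x$. Auxiliary letters are local to the appendix in which they are introduced.

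## Appendix B. From Round Trips to Flows

**Lemma B.1.** Fix $s<t$ and positive functions $f,f'$. Let $\overrightarrow{\mathbf P}_f$ be the path measure of (2) on $[s,t]$ started from $f\,dx$. Let $\overleftarrow{\mathbf P}_{f'}$ be that of the backward dynamics (3) started from $f'dx$ at time $t$. These measures are equivalent, and
$$\log\frac{d\overrightarrow{\mathbf P}_f}{d\overleftarrow{\mathbf P}_{f'}}=\log\frac{f(\omega_s)}{f'(\omega_t)}+2\int_s^tu\circ d\omega-\int_s^t(\operatorname{div}v+2u\cdot v).$$

*Proof.* Brownian motion of variance $\nu$ started from Lebesgue measure is invariant under time reversal. Put $b_\pm=v\pm\nu u$. These drifts have linear growth, so Girsanov's theorem applies in both time directions. The two log-densities with respect to this Brownian measure are
$$\log f(\omega_s)+\frac1\nu\int b_+\circ d\omega-\frac12\int\operatorname{div}b_+-\frac1{2\nu}\int|b_+|^2,$$
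$$\log f'(\omega_t)+\frac1\nu\int b_-\circ d\omega+\frac12\int\operatorname{div}b_--\frac1{2\nu}\int|b_-|^2.$$
Subtracting gives the claim. ∎

**Lemma B.2.** There is a probability measure $\mathbf Q$ on paths such that
$$\mathrm{KL}(\mathbf Q\|\mathbf P)+\mathrm{KL}(\mathbf Q\|\mathbf P')+\mathbb E_{\mathbf Q}\,\mathcal C\le\Theta:=-2\log(1-\mathcal E).$$

*Proof.* By Lemma B.1, $g:=d\mathbf P/d\mathbf P'=e^{\mathcal W}/p_T(\omega_T)$. The two laws have the same terminal marginal, so $g=d\mathbf P_x/d\mathbf P'_x$ for almost every $x$.

Given $X_T=x$, the pair $(X,X')$ has law $\mathbf P_x\otimes\mathbf P'_x$. Let $g'$ and $\mathcal C'$ denote values on the second path. Then
$$\mathbb E[1-\mathsf s\mid X_T=x]=\iint g\,\frac{2\sqrt{gg'}}{g+g'}\,e^{-(\mathcal C+\mathcal C')/2}\,d\mathbf P'_x\,d\mathbf P'_x.$$
By symmetry, the first factor $g$ may be replaced by $(g+g')/2$. Hence
$$1-\mathcal E=\int Z(x)^2p_T(x)\,dx,\qquad Z(x)=\int\sqrt g\,e^{-\mathcal C/2}\,d\mathbf P'_x.\tag{9}$$
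Cauchy–Schwarz gives $Z(x)\le1$, so $\bar Z:=\int Zp_T\ge1-\mathcal E>0$.

Set $d\mathbf Q=\bar Z^{-1}\sqrt g\,e^{-\mathcal C/2}d\mathbf P'$. Then, pathwise,
$$\log\frac{d\mathbf Q}{d\mathbf P}+\log\frac{d\mathbf Q}{d\mathbf P'}+\mathcal C=-2\log\bar Z.$$
Each term has a $\mathbf Q$-integrable negative part, so we may integrate term by term. ∎

**Definition.** A *flow* is a weakly continuous family $m_t\ge0$ of integrable functions of constant mass such that, with $A=\sqrt m$, we have $DA\in L^2(\mathbb R^d\times[0,T])$ and
$$\partial_tm+\operatorname{div}(mv+A\Lambda)=0.$$
Here $\Lambda\in L^2(\mathbb R^d\times[0,T])$ is a specified real vector field vanishing on $\{A=0\}$. The *defect* of the flow is
$$N(m)=\big(\|DA\|_*^2+\|\Lambda\|_*^2\big)^{1/2}.$$

The next lemma is Nelson's duality relation in Föllmer's finite entropy form [19].

**Lemma B.3.** The marginals $q_t$ of $\mathbf Q$ form a flow with $N(q)^2\le\nu_*\Theta$.

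*Proof.* We use the following result [18, Theorems 2.1 and 2.3]. Suppose $\mathbf Q$ has finite entropy $\mathrm{KL}$ relative to a diffusion with drift $b$ and noise $\sqrt\nu\,dW$. Then under $\mathbf Q$ the path is a semimartingale with the same quadratic variation and with drift $b+\alpha$, where $\alpha$ is adapted and $\mathbb E_{\mathbf Q}\int|\alpha|^2dt\le2\nu\,\mathrm{KL}$.

Apply this to $\mathbf P$, and to $\mathbf P'$ in reversed time. We obtain a forward drift $v+\nu u+\alpha$ and a backward drift $v-\nu u+\alpha'$. In the formulas below, $\alpha$ and $\alpha'$ denote their conditional means given $\omega_t=x$. By Jensen's inequality,
$$\iint(|\alpha|^2+|\alpha'|^2)\,q\le2\nu\Theta.$$

For $f\in C_c^\infty(\mathbb R^d\times(0,T))$, the backward Itô integral of $f(\omega_t,t)$ against $\omega$ exceeds the forward one by the covariation $\nu\int\nabla f\,dt$. Taking expectations gives
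$$\iint f\,(\alpha'-\alpha-2\nu u)\,q=\nu\iint q\,\nabla f.$$
Thus $\nu\nabla q=(2\nu u+\alpha-\alpha')q$. Applying the chain rule to $\sqrt{q+\varepsilon}$ and letting $\varepsilon\to0$, we get
$$D\sqrt q=\frac{\alpha-\alpha'}{2\nu}\sqrt q.$$

Itô's formula gives $\partial_tq+\operatorname{div}((v+\nu u+\alpha)q)=\frac\nu2\Delta q$. After substituting for $\nabla q$, this is the flow equation with $\Lambda=\frac12(\alpha+\alpha')\sqrt q$. Therefore
$$N(q)^2\le\tfrac12\max(1,\nu^{-2})\iint(|\alpha|^2+|\alpha'|^2)\,q\le\nu_*\Theta.\qquad∎$$

## Appendix C. Proof of the Echo Bound

### C.1 An equation for the overlap

Put $z=\bar n\psi$ and
$$G_1=\bar n(\nabla-u-iv)\psi,\qquad G_2=\psi\,\overline{(\nabla-iv)n},\qquad G=G_1-G_2.$$
Then $Dz=G_1+G_2$. By (7), both $\|Dz\|_*$ and $\|G\|_*$ are at most $K$. Also $|z|^2\le\rho$.

When (1) and (4) are combined, the potential cancels:
$$\partial_tz=i\bar R\psi+\big(u\cdot v+\tfrac12\operatorname{div}v\big)z+\tfrac i2(\nabla+u)\cdot\big(\bar n\nabla\psi-\psi(\nabla+u)\bar n\big).$$
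The last bracket equals $G+2ivz$. Hence, in $L^2(0,T;H^{-1}_{\rm loc})$,
$$\partial_tz+v\cdot\nabla z+\tfrac12(\operatorname{div}v)z=\tfrac i2(\nabla+u)\cdot G+i\bar R\psi.\tag{10}$$

**Lemma C.1.** Let $m=A^2$ be a flow with $m\ge\lambda\rho$ for some $\lambda>0$. Set $z/A=0$ where $A=0$. For $\zeta\in C_c^\infty(\mathbb R^d)$,
$$\Big[\int\zeta Az\Big]_0^t=\int_0^t\!\!\int\zeta\Big(\tfrac12\Lambda\cdot Dz-\frac z{2A}\Lambda\cdot DA-\tfrac i2DA\cdot G+iA\bar R\psi\Big)+\int_0^t\!\!\int\nabla\zeta\cdot\Big(vAz+\tfrac12\Lambda z-\tfrac i2AG\Big).$$

*Proof.* Let $\eta_\varepsilon$ be a standard spatial mollifier, and put $U=vA+\Lambda$. Define
$$A_\varepsilon=\sqrt{m*\eta_\varepsilon+\varepsilon},\qquad U_\varepsilon=\frac{(AU)*\eta_\varepsilon}{A_\varepsilon},\qquad z_\varepsilon=z*\eta_\varepsilon.$$
Cauchy–Schwarz gives
$$|\nabla A_\varepsilon|^2\le|\nabla A|^2*\eta_\varepsilon,\qquad|U_\varepsilon|^2\le|U|^2*\eta_\varepsilon,\qquad|z_\varepsilon|\le\lambda^{-1/2}A_\varepsilon.$$

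On $\{A>0\}$, the functions $\nabla A_\varepsilon$, $U_\varepsilon$ and $z_\varepsilon/A_\varepsilon$ converge almost everywhere to $\nabla A$, $U$ and $z/A$. On $\{A=0\}$, both $\nabla A$ and $U$ vanish almost everywhere, so the bounds force $\nabla A_\varepsilon,U_\varepsilon\to0$ there. The majorants converge in $L^1_{\rm loc}$. By generalized dominated convergence,
$$\nabla A_\varepsilon\to\nabla A,\qquad U_\varepsilon\to U,\qquad\frac{z_\varepsilon}{A_\varepsilon}\nabla A_\varepsilon\to\frac zA\nabla A\qquad\text{in }L^2_{\rm loc}(\mathbb R^d\times[0,T]).$$
Also $A_\varepsilon\to A$ in $L^2_{\rm loc}$, both in space-time and at each fixed time.

The functions $A_\varepsilon$ and $z_\varepsilon$ are absolutely continuous in time, with $\partial_tA_\varepsilon=-\operatorname{div}(A_\varepsilon U_\varepsilon)/(2A_\varepsilon)$. Apply the product rule to $\int\zeta A_\varepsilon z_\varepsilon$, integrate by parts, and let $\varepsilon\to0$. This gives
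$$\Big[\int\zeta Az\Big]_0^t=\frac12\int_0^t\!\!\int U\cdot\Big(\nabla(\zeta z)-\zeta\frac zA\nabla A\Big)+\int_0^t\langle\zeta A,\partial_tz\rangle.$$
Now insert (10) and $U=vA+\Lambda$. The terms in which $v$ appears explicitly add up to
$$\tfrac12\int Az\,v\cdot\nabla\zeta-\tfrac12\int\zeta\operatorname{div}(vAz)=\int Az\,v\cdot\nabla\zeta.$$
For the others, use $\nabla z-\frac zA\nabla A=Dz-\frac zADA$ and $\langle\zeta A,(\nabla+u)\cdot G\rangle=-\int D(\zeta A)\cdot G$. ∎

### C.2 Stability of flows

For a general flow $q$, the ratio $z/\sqrt q$ is unbounded. We handle this by adding a small multiple of the true density under the square root, and then subtracting its square root.

**Lemma C.2.** For every flow $q$ and every $t\le T$,
$$\Big|\Big[\int\sqrt q\,z\Big]_0^t\Big|\le2.6\,K\,N(q)+\int_0^T\|R\sqrt{q_s}\|\,ds.$$

*Proof.* Assume that the last integral is finite. The density $\rho$ satisfies $\partial_t\rho+\operatorname{div}\operatorname{Im}(\bar\psi\nabla\psi)=0$. It is therefore a flow, with $A=|\psi|$ and
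$$A\,DA+iA\Lambda=\bar\psi(\nabla-u-iv)\psi.$$
In particular $N(\rho)\le K$. When flows are added, the quantities $A\,DA$ and $A\Lambda$ add. Cauchy–Schwarz then gives $N(m+m')^2\le N(m)^2+N(m')^2$.

Fix $\epsilon>N(q)$ and set $\sqrt\lambda=\epsilon/(4K)$. Consider the flows with square roots
$$A_1=\sqrt{q+\lambda\rho},\qquad A_2=\sqrt{\lambda\rho}.$$
Their defects satisfy $N_1^2\le17\epsilon^2/16$ and $N_2^2\le\epsilon^2/16$. Moreover,
$$0\le A_1-A_2\le\sqrt q,\qquad0\le\sqrt q-(A_1-A_2)\le\sqrt{\lambda\rho}.\tag{11}$$

Apply Lemma C.1 to both flows and subtract. Use the cutoffs $\zeta_k(x)=\zeta(x/k)$, where $0\le\zeta\le1$ and $\zeta=1$ on the unit ball. Since $v$ has linear growth, $|\nabla\zeta_k|(1+|v|)\le C\,1_{|x|\ge k}$. The terms containing $\nabla\zeta_k$ therefore vanish as $k\to\infty$.

By (11), the difference of the two terms containing $R$ is at most $\int_0^T\|R\sqrt{q_s}\|\,ds$. Since $|z/A_j|\le\lambda^{-1/2}$, the remaining terms contribute at most
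$$\sum_{j=1}^2\Big(\frac{KN_j}{\sqrt2}+\frac{N_j^2}{4\sqrt\lambda}\Big)\le\Big(\frac{\sqrt{17}+1}{4\sqrt2}+\frac98\Big)K\epsilon\le2.1\,K\epsilon.$$

Finally, by (11), replacing $A_1-A_2$ by $\sqrt q$ at times $0$ and $t$ costs at most $2\sqrt\lambda\le K\epsilon/2$. Let $\epsilon\downarrow N(q)$. ∎

### C.3 Proof of Theorem 4.2

The first inequality is trivial if $\mathcal E>1/9$, because its left side is at most $2$. Otherwise $\Theta\le2\mathcal E/(1-\mathcal E)\le9\mathcal E/4$.

Let $q$ be the flow of Lemma B.3. By Lemma B.2,
$$\|\sqrt{q_t}-\sqrt{p_t}\|^2\le\mathrm{KL}(q_t\|p_t)\le\Theta,\qquad\int_0^T\|R\sqrt{q_s}\|\,ds\le(\mathbb E_{\mathbf Q}\,\mathcal C)^{1/2}\le\sqrt\Theta.$$
Since $\langle\chi_t,\psi_t\rangle=\int\sqrt{p_t}\,z_t$ and $\|z_t\|\le1$, Lemma C.2 gives
$$|\langle\chi_t,\psi_t\rangle-\langle\chi_0,\psi_0\rangle|\le3\sqrt\Theta+2.6K\sqrt{\nu_*\Theta}\le8.4K\sqrt{\nu_*\mathcal E}.$$

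For the second inequality, $|n|\le1$ implies $\|\psi_t-\chi_t\|^2\le2-2\operatorname{Re}\langle\chi_t,\psi_t\rangle$. It also implies
$$\mathrm{TV}(\rho_t,p_t)^2\le\|\sqrt{\rho_t}-\sqrt{p_t}\|^2\le2-2\operatorname{Re}\langle\chi_t,\psi_t\rangle.\qquad∎$$

## Appendix D. Proof of Completeness

Under the hypotheses of Theorem 4.3, the Stratonovich chain rule gives
$$2u\circ d\omega-(\operatorname{div}v+2u\cdot v)\,dt=d\log\mu(\omega_t,t)-h\,dt.$$
Hence $\mathcal W=\log\mu_T(\omega_T)-\int_0^Th$. By Lemma B.1, on every interval $[s,t]$,
$$d\overleftarrow{\mathbf P}_{\mu_t}=e^{\int_s^th}\,d\overrightarrow{\mathbf P}_{\mu_s}.\tag{12}$$

Put $F=|R|^2+h^2$ and $I=T\iint F\mu$. For a path, put $\mathcal R_{s,t}=T\int_s^tF$ and $\Phi=\min(1,\mathcal R_{0,T})$. Note that $|\int_s^th|^2\le\mathcal R_{s,t}$. The inequalities $1-\operatorname{sech}y\le y^2/2$ and $1-e^{-y}\le y$, together with $\mathsf s\le1$, give
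$$\mathsf s\le\Phi(X)+\Phi(X').$$

We have $\Phi=T\int_0^TF\,1_{\mathcal R_{0,t}\le1}\,dt$. By (12), the law of $X_t$ restricted to $\{\mathcal R_{0,t}\le1\}$ has density at most $e\mu_t$. Therefore $\mathbb E\Phi(X)\le eI$. The same argument in reversed time, using $\mathcal R_{t,T}$, gives $\int\Phi\,d\overleftarrow{\mathbf P}_{\mu_T}\le eI$.

The event $\{\mathcal R_{0,T}(X)>1\}$ has probability at most $eI$. On its complement, $X_T$ has density at most $e\mu_T$. It follows that $\mathbb E\Phi(X')\le eI+e^2I$. Thus $\mathcal E\le(2e+e^2)I\le13I$. ∎

## Appendix E. Computational Complexity

*Proof of Proposition 4.1.* (a) On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\mathbb Ee^{-B\widehat{\mathcal E}}\le e^{-B\mathcal E/2}$, and Markov's inequality gives the claim.

(b) Let $\Pi$ denote a polynomial in $d,M,T,\nu_*$, which may change from line to line. In the time direction of each leg, the Itô form is
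$$2\int u\circ d\omega=2\int u\cdot d\omega+\nu\int\operatorname{div}u,$$
and reversing time changes the sign of the left side.

The drifts are bounded, so increments within one step have second moment at most $\Pi\tau$. Freezing a drift or an integrand at the previous grid point thus changes it by at most $\Pi\sqrt\tau$ in $L^2$.

By Girsanov's theorem, the entropy of the exact round trip relative to the interpolated Euler round trip is at most $\Pi\tau$. By Pinsker's inequality, their distance in total variation is at most $\Pi\sqrt\tau$. By the Itô isometry, under the exact law the sums differ from the integrals by at most $\Pi\sqrt\tau$ in $L^1$. The claim follows because the score lies in $[0,1]$ and is $1$-Lipschitz in each value of $\mathcal W$ and $\mathcal C$. ∎

*Proof of Corollary 4.4.* Choose $\tau$ so that the mean score changes by at most $\mathcal E_*/8$, and accept if $\widehat{\mathcal E}\le\mathcal E_*/2$. In the first case Theorem 4.2 gives $\mathcal E>\mathcal E_*$, so the discretized mean is at least $7\mathcal E_*/8$. In the second case it is at most $\mathcal E_*/4$. The multiplicative Chernoff bounds separate these cases with $B=O(\mathcal E_*^{-1}\log(1/\beta))$. ∎

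## Appendix F. Proof of Theorem 5.1

Here $\psi=\pi^{-1/4}e^{-x^2/2-it/2}$ and $\rho=\pi^{-1/2}e^{-x^2}$. The constants $c,C$ may depend on $\nu$ and $J$, and $\ell$ is large.

**Construction.** Let $a\in(0,1)$ be a small absolute constant, chosen below. Fix a smooth nonincreasing function $b$ on $(0,1]$ that equals $1/t$ near $0$ and vanishes on $[1/4,1]$. Then $|b'|\le C(1+b)^2$. Put
$$\theta(t)=\arccos(a/\ell)-1+t,\qquad m(t)=\ell(\cos\theta+b),$$
$$y=2\ell e^{-i\theta}(x-m),\qquad\phi=\psi\,(1+e^y).$$
We have $0<\theta<\pi/2$, and $m$ is decreasing. As $t\to0$, the function $e^y$ and all its derivatives tend to zero locally uniformly in $x$. So $\phi$ is smooth and $\phi_0=\psi_0$.

Let $\sigma(y)=e^y/(1+e^y)$. Its poles are simple and lie at the odd multiples of $i\pi$. They are at distance at least $\pi\cos\theta\ge\pi a/\ell$ from the line $e^{-i\theta}\mathbb R$. Hence $\phi$ does not vanish, and $|\sigma^{(j)}(y)|\le C\ell^{j+1}$. Since
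$$u+iv=-x+2\ell e^{-i\theta}\sigma(y),$$
property 1 follows.

**Residuals.** A function $\psi\zeta$ solves (1) exactly when $i\partial_t\zeta=-\frac12\partial_x^2\zeta+x\partial_x\zeta$. Direct differentiation shows that $\zeta=\exp(2\ell e^{-i\theta}(x-\ell\cos\theta))$ satisfies this equation. Therefore
$$r=-2i\ell^2\,\sigma(y)\,\frac d{dt}\big(e^{-i\theta}b\big).$$
In particular $r=0$ for $t\ge1/4$.

For $0<t\le1/4$ we have $\cos\theta\ge\sin(3/4)>2/3$. Thus $m\ge\frac23\ell(1+b)$ and
$$|\partial_x^jr|\le Cm^2\ell^j|\sigma^{(j)}(y)|.$$
On $\{x\le m/2\}$ we have $\operatorname{Re}y\le-2\ell m/3$, so $|\sigma^{(j)}(y)|\le Ce^{-2\ell m/3}$. The complement has $\rho$-mass at most $e^{-m^2/4}$. Consequently,
$$\int|\sigma^{(j)}(y)|^2\rho\,dx\le e^{-c\ell m}.\tag{13}$$

The exact process $Y$ has drift $-\nu x$ and marginal $\rho$. By Girsanov's theorem, (13) and the monotonicity of $m$, the entropy of its law relative to that of $X$ on $[0,t]$ is at most $C\ell^2e^{-c\ell m(t)}$. Pinsker's inequality gives
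$$\mathrm{TV}(p_t,\rho)\le e^{-c\ell m(t)},\qquad 0<t\le1/4.\tag{14}$$
Combining (13), (14) and the uniform bound on $\sigma^{(j)}$, we obtain
$$\mathbb E|\partial_x^jr(X_t,t)|^2\le Cm^4\ell^{4j+2}e^{-c\ell m}\le e^{-c'\ell^2}.$$
By (5) and (8), the two DSM residuals are $\operatorname{Im}\partial_xr$ and $-\operatorname{Re}\partial_xr$. The initial terms of $\mathcal L$ vanish. This proves property 2.

**Fringes.** Let $\mu=|\phi|^2$, so that $\mu\ge\rho(1-2|e^y|)$. At $t=1/4$ we have $|e^y|=e^{2m(x-m)}$, whence $\int\rho|e^y|=e^{-m^2}$. With (14), this gives $\int(p_{1/4}-\mu_{1/4})_+=o(1)$ as $\ell\to\infty$.

On $[1/4,1]$ we have $h=0$. By (12), the transition kernel of $X$ maps $\mu_{1/4}$ to $\mu_1$. A Markov kernel does not increase the mass of a positive part, so
$$\int(p_1-\mu_1)_+=o(1).\tag{15}$$

At $t=1$ we have $y=2a(x-a)-2i\sqrt{\ell^2-a^2}\,(x-a)$. Let $f=(1-|1+e^y|^2)_+$, so that $\rho f=(\rho-\mu_1)_+$. Averaging over the fast phase gives
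$$\lim_{\ell\to\infty}\int\rho f=\int\rho(x)\int_0^{2\pi}\big(1-|1+e^{2a(x-a)+is}|^2\big)_+\frac{ds}{2\pi}\,dx.$$
As $a\to0$, the right side tends to
$$\int_0^{2\pi}(-1-2\cos s)_+\,\frac{ds}{2\pi}=\frac{\sqrt3}\pi-\frac13>0.21.$$
Fix $a$ so that the limit in $\ell$ exceeds $0.21$. By (15), $\mathrm{TV}(\rho,p_1)\ge\int\rho f-o(1)\ge1/5$.

Finally, $0\le f\le1$ and $f$ is $8\ell$-Lipschitz. Using (15) again,
$$8\ell\,\mathbb E|X_1-Y_1|\ge\int f\,(\rho-p_1)\ge\int\rho f^2-o(1)\ge\tfrac1{25}.\qquad∎$$

## Appendix G. Proof of Theorem 5.2

Let $k$ be the largest multiple of $2\pi$ not exceeding $K^2/(4\delta^2)$. Since $K\ge6$, we have $k\ge\max\{2\pi,K^2/(8\delta^2)\}$. Take $V=k^2x^2/2$. Its ground state has density $\rho=\mathcal N(0,1/(2k))$. Put
$$\varepsilon=\frac\delta{\sqrt{k(1+\nu^2)}},\qquad\eta(t)=\varepsilon\cos\big(kt+\arg(\nu-i)\big).$$

Define real functions $m(t)$ and $v(t)$ by requiring that $\xi=km+iv$ solve
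$$\dot\xi=-ik\xi+k(\nu-i)\eta,\qquad\xi(0)=0.$$
Equivalently, $\dot m=v+\nu\eta$ and $\dot v=-k^2m-k\eta$. Variation of constants gives $|\xi|\le\sqrt k\,\delta$ and $\xi(1)=\sqrt k\,\delta/2$.

The trial consists of $p_0=\rho$, the spatially constant velocity $v$, and
$$u=-k(x-m)+\eta,\qquad n=e^{i(vx+S_0(t))}.$$
In (5), the coefficients of $x^2$ and $x$ vanish. Choose $S_0$, with $S_0(0)=0$, to cancel the constant term. Then $R=0$ and $\delta_0=0$.

**Admissibility.** We have $(\partial_x-iv)n=0$ and $(\partial_x-u-iv)\psi=-(\xi+\eta)\psi$. Since $|\xi+\eta|\le2\sqrt k\,\delta\le K$, the number $K$ is admissible.

**Error.** Equation (2) is linear and gives $p_t=\mathcal N(m(t),1/(2k))$. At time $1$ the mean is $\delta/\sqrt2$ standard deviations from zero. Hence
$$\mathrm{TV}(\rho,p_1)=\mathbb P\Big(|\mathcal N(0,1)|\le\frac\delta{2\sqrt2}\Big)\ge\frac{e^{-1/16}}{2\sqrt\pi}\,\delta\ge\frac\delta4.$$

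**Echo loss.** The pair $(u-\eta,\,v+\nu\eta)$ has the same forward drift as $(u,v)$. It satisfies the hypotheses of Theorem 4.3 with $\mu=p$ and $h=0$. By (12), the backward drift of $X$ is therefore $v-\nu u+2\nu\eta$.

This differs from the drift of the echo by the deterministic function $2\nu\eta$. Under $\mathbf P'_x$, the variable $\log(d\mathbf P_x/d\mathbf P'_x)$ is thus Gaussian, with variance $4\nu\int_0^1\eta^2=2\nu\varepsilon^2$ and mean $-\nu\varepsilon^2$. Formula (9) gives
$$\mathcal E=1-e^{-\nu\varepsilon^2/2}\le\nu\varepsilon^2/2.$$
Since $\nu\nu_*\le1+\nu^2$, we conclude that $\nu_*\mathcal E\le\delta^2/(2k)\le4\delta^4/K^2$. ∎
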